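# Matrix Completion with Any Number of Noisy Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive exact completion of an $n_1\times n_2$ matrix of rank $r$ when $s$ unknown rows carry non-degenerate random noise. Earlier algorithms spend about $s(n_1+n_2)$ observations on these rows and need $s+r\le n_2$. We remove both dependences on $s$. For i.i.d. noise entries from an unknown law, with no moment assumption, we find the noisy rows efficiently from $\mathrm{poly}(r)\log n_1$ columns, provided only that the sparsity number of the clean column space exceeds one. For moderately large sparsity numbers, the whole completion takes $(1+o(1))\big((r+1)n_1+r(n_2-r-1)\big)$ observations. A lower bound matches this up to a factor $\frac{r+2}{r+1}$ as the error probability tends to zero.

## 1 Introduction

In noisy matrix completion we observe entries of
$$N=M+\Delta,$$
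where $M$ is an $n_1\times n_2$ matrix of rank at most $r$. What can be recovered depends on the noise $\Delta$. If it is small and affects every entry, we can only approximate $M$ (Candès and Plan, 2010). If it is confined to some columns or rows, we can ask to locate them and recover the rest exactly.

Algorithms also differ in how they sample. Passive methods receive their entries in advance; Chen et al. (2016) treat corrupted columns in that setting. Adaptive methods choose each entry after seeing the previous ones (Krishnamurthy and Singh, 2013). Balcan and Zhang (2016) and Ramazanli and Póczos (2020) gave adaptive algorithms for columns with non-degenerate random noise.

Jafarov (2022) considered $s$ noisy rows. Let $\psi(U)>1$ and $\psi(V)$ be the sparsity numbers of the clean column and row spaces. His theorem states the observation bound
$$(n_1+n_2-s)s+\frac{4n_1n_2\,(r+2+\log\frac1\epsilon)}{\psi(U)\psi(V)}+2n_1\Big(s+2+\log\frac1\epsilon\Big).\tag{1}$$
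The $r$ clean rows and columns that his algorithm reads in full must be added to (1); Theorem 3 below shows that this cost is unavoidable. All three of these algorithms treat each noisy vector as a new direction and read it completely. For rows this needs $s+r\le n_2$, and it takes a constant fraction of the matrix when a constant fraction of the rows is noisy.

We show that the cost need not grow with $s$. Let
$$B=(r+1)n_1+r(n_2-r-1)$$
be the number of entries in $r+1$ columns and $r$ rows. Our algorithms use $B$ observations, a noiseless search term of the same order as the middle term of (1), and the overhead below. In the table, $\epsilon$ and the sub-Gaussian constant are fixed.

| Noise | Efficient | Columns needed | Overhead |
|---|---|---|---|
| Non-degenerate (Theorem 1(i)) | for fixed $r$ | $r+1$ | $O(rn_1\min\{1,r/\psi(U)\})$ |
| I.i.d., any atomless law (Theorem 1(ii)) | yes | $O(r^{10}\log n_1)$ | $O(r^{11}n_1\log n_1/\psi(U))$ |
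| I.i.d., atomless, sub-Gaussian (Theorem 1(iii)) | yes | $O((r+r^2/\psi(U))\log n_1)$ | $O(r^2n_1\log n_1/\psi(U))$ |
| Non-degenerate (Theorem 2) | yes | $s+r$ | $(s+r)(s+2r)$ |

For example, take $n_1=n_2=n$, $s=n/2$, and a generic $M$ of polylogarithmic rank with i.i.d. noise. Then (1) is of order $n^2$, while we use $(1+o(1))(2r+1)n$ observations.

Locating the noisy rows is a form of robust subspace recovery. Rank tests (Hardt and Moitra, 2013; Rahmani and Atia, 2017) need as many coordinates as there are outliers in the tested sample. Methods that use fewer coordinates have been analyzed for spherical or Gaussian noise (Soltanolkotabi and Candès, 2012; Bhaskara et al., 2019). Kelner et al. (2024) treat the related problem of sparse regression with Gaussian covariates whose covariance is low rank plus diagonal. Our main contribution is the second line of the table. There the noise may have arbitrarily heavy tails, $M$ may be arbitrarily larger than the noise, and as few as $r+1$ rows may be clean.

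Several ingredients are borrowed. Pivoting and the noiseless search come from Ramazanli and Póczos (2020). Learning from a sample and then classifying the remaining vectors follows Li and Haupt (2015) and Rahmani and Atia (2017). Our test for arbitrary laws combines the exponentiated gradient update (Kivinen and Warmuth, 1997) with the sampling and reweighting of Clarkson (1995). Our sub-Gaussian test adapts the $\ell_1$ threshold of Soltanolkotabi and Candès (2012) to arbitrary clean rows.

We do not claim that the search term or the exponent $10$ is optimal. Whether overhead $O(B)$ can be achieved efficiently for all parameters remains open.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The submatrix with rows $R$ and columns $C$ is $N_{R:C}$, and an omitted index set means all indices. The noisy rows form the set $\Omega$, with $s=|\Omega|$. The clean rows form $G=[n_1]\setminus\Omega$, with $m=|G|$. The column and row spaces of $M_{G:}$ are $U$ and $V$. Logarithms are natural, and $\tau=\log(1/\epsilon)$ for $0<\epsilon<1$.

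The *sparsity number* $\psi(\mathcal X)$ of a subspace is the least number of nonzero coordinates of a nonzero vector in it. For the zero subspace we set it to the ambient dimension. An algorithm is *efficient* if it uses polynomially many exact arithmetic operations, comparisons, and linear programs of polynomial size.

The noise is *non-degenerate* if the noisy rows of $N$ are independent and each lies in any fixed proper subspace of $\mathbb R^{n_2}$ with probability zero. It is *i.i.d.* if the entries $\Delta_{ij}$, $i\in\Omega$, are independent draws from one atomless law. I.i.d. noise is non-degenerate. These two notions correspond to the rank conditions and the entrywise definition in Jafarov (2022).

**Lemma 1.** *Almost surely, the following holds for all $R$ and $J$ with $|R\cap\Omega|+\operatorname{rank}N_{R\cap G:J}\le|J|$: no noisy row of $N_{R:J}$ lies in the span of its other rows. In particular, this holds whenever $|R|\le|J|$.*

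*Proof.* Fix $R$, $J$ and a noisy row. The other rows are independent of it and span a proper subspace of $\mathbb R^J$. There are finitely many such choices. ∎

We assume this event throughout.

**Lemma 2.** *Suppose each of $T$ trials succeeds with probability at least $\theta$ given the past. Then at most $h$ trials succeed with probability at most $2^he^{-\theta T/2}$.*

*Proof.* The number $Y$ of successes satisfies $\mathbb E\,2^{-Y}\le(1-\theta/2)^T$. Apply Markov's inequality. ∎

Our algorithms keep sets $P$ of rows and $C$ of columns, initially empty, with $N_{P:C}$ invertible. Define
$$Z=N-N_{:C}N_{P:C}^{-1}N_{P:},\qquad j_0=\min([n_2]\setminus C),\qquad A=\{i:Z_{ij_0}=0\}.$$
To *pivot* at an entry with $Z_{ij}\ne0$ is to add $i$ to $P$ and $j$ to $C$, which keeps $N_{P:C}$ invertible. We always read the rows $P$ and the columns $C\cup\{j_0\}$ in full. Then $A$ is known, and any other entry of $Z$ costs one observation. As long as $P\subseteq G$, three facts hold.

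**1:** The columns of $Z_{G:}$ lie in $U$, its rows lie in $V$, and its rank is $\operatorname{rank}M_{G:}-|P|$. This follows from the definition and the Schur complement rank formula. In particular, $|P|\le r$.

**2:** $P\subseteq A\subseteq G$. The rows $P$ of $Z$ vanish. For $i\in A\setminus P$, row $i$ lies in the span of the rows $P$ on the columns $C\cup\{j_0\}$, so it is clean by Lemma 1.

**3:** The fully read rows and columns contain at most $B$ entries, because $P$ and $C\cup\{j_0\}$ only grow.

## 3 Main Results

The matrix $M$ and the set $\Omega$ are fixed before the noise is drawn, and $\Delta_{G:}=0$. An algorithm *succeeds* if it outputs $\Omega$ and $M_{G:}$. As in Ramazanli (2022), it receives estimates of the parameters, namely integers with
$$\operatorname{rank}M\le r,\qquad 1\le r<n_2,\qquad 2\le a\le\psi(U),\qquad 1\le b\le\psi(V).$$
It is not told $s$ or the noise law. The condition $\psi(U)>1$ is that of Jafarov (2022). Without it, a clean row can be independent of all the others and look like noise.

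The idea is to pivot only on rows already known to be clean. We sample a set $S$ of rows and read $X=N_{S:[k]}$. A procedure that we call a *sieve of width $k$* finds the clean rows of $X$. One residual column then classifies every other row.

**Algorithm 1**

1. Put each row in $S$ independently with probability $p=\min\{1,6(r+\tau)/a\}$.
2. Read $X=N_{S:[k]}$ and let $S_0$ be the output of the sieve.
3. While $Z_{ij_0}\ne0$ for some $i\in S_0$, pivot at $(i,j_0)$.
4. Set $\widehat G=A$.
5. Repeat $\lceil 2|\widehat G|n_2(r+\tau)/(ab)\rceil$ times: draw $(i,j)$ uniformly from $\widehat G\times[n_2]$, and pivot if $Z_{ij}\ne0$.
6. Output $[n_1]\setminus\widehat G$ and $N_{\widehat G:C}N_{P:C}^{-1}N_{P:}$.

The algorithm aborts if it would make more than $r$ pivots.

We first show that the sample keeps enough dependence among the clean rows. Put
$$a'=\min\{a,r+1\},\qquad \bar n=n_1\min\{1,13(r+\tau)/a\}.$$

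**Lemma 3.** *With probability at least $1-2\epsilon$, we have $|S|\le\bar n$ and every nonzero vector of $U$ has at least $a'$ nonzero coordinates in $S$.*

*Proof.* This is clear if $p=1$, so let $p<1$. Since $\mathbb E\,e^{|S|}\le e^{2pn_1}$, with probability at least $1-\epsilon$ we have $|S|\le2pn_1+\tau\le13(r+\tau)n_1/a$.

Form $S'$ by keeping each element of $S$ with probability $1/2$. Reveal membership in $S'$ one row at a time, and let $U'$ consist of the vectors of $U$ that vanish on the members found so far. At each step reveal a row in the support of some vector of $U'$, and stop when no such row is left. Each member found lowers $\dim U'$ by one.

If some nonzero $u\in U$ vanishes on $S'$, then its whole support gets revealed and fewer than $r$ members are found. By Lemma 2 applied to the first $a$ steps, this has probability at most $2^re^{-pa/4}$.

If some nonzero $u\in U$ has at most $r$ nonzero coordinates in $S$, it vanishes on $S'$ with conditional probability at least $2^{-r}$. Such a $u$ therefore exists with probability at most $4^re^{-3(r+\tau)/2}\le\epsilon$. ∎

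Fix such an $S$; it is independent of the noise. For every $x\in\mathbb R^k$,
$$X_{S\cap G:}\,x\ \text{ is zero or has at least } a'\ge2 \text{ nonzero entries.}\tag{2}$$
Write $X_i$ for row $i$ of $X$ and $\langle F\rangle$ for the span of the rows $X_l$, $l\in F$. Put $\lambda=2r/\sqrt{a'-1}$.

**Lemma 4.** *Let $F\subseteq S\cap G$, and suppose $H=\{i\in S\cap G:X_i\notin\langle F\rangle\}$ is nonempty. Then there are $i\in H$ and $y$ with*
$$X_i-\sum_{l\in S\setminus\{i\}}y_lX_l\in\langle F\rangle,\tag{3}$$
*$\|y\|_0\le r$ and $\|y\|_\infty\le1$. There are also $i\in H$ and $y$ satisfying (3) with $\|y\|_1\le\lambda$.*

*Proof.* Let $\rho\le r$ be the rank of the rows $H$ modulo $\langle F\rangle$. Some vector $x$ annihilates $\langle F\rangle$ and $\rho-1$ rows of $H$, but not all of $H$. By (2), $|H|\ge\rho+a'-1$.

For the first claim, take a nontrivial relation modulo $\langle F\rangle$ among $\rho+1$ rows of $H$. Divide it by a coefficient of largest absolute value.

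For the second, take $t=\rho+a'-1\le2r$ rows of $H$. Their relations modulo $\langle F\rangle$ form a space of dimension at least $a'-1$. The orthogonal projector $\Pi$ onto this space has a diagonal entry $\Pi_{ii}\ge(a'-1)/t$. The relation $z=\Pi e_i/\Pi_{ii}$ has $z_i=1$ and $\|z\|_2^2=1/\Pi_{ii}$. Hence $\|z\|_1\le t/\sqrt{a'-1}\le\lambda$. ∎

Both efficient sieves are built from a test applied to pairs $(i,F)$. Start with $F=\emptyset$. While $|F|<r$ and some $i$ with $X_i\notin\langle F\rangle$ passes the test, add $i$ to $F$. Return $\{i:X_i\in\langle F\rangle\}$. By Lemma 1, a sieve of this form with $k>r$ returns $S\cap G$ if the following hold for all $F\subseteq S\cap G$ with $|F|\le r$:

- **(T1)** If $H\ne\emptyset$, some row of $H$ passes.
- **(T2)** No noisy row passes.

**The prediction test.** This test handles an arbitrary noise law. On each fresh block of $r+2$ columns, it fits a vector $w$ that nearly annihilates most of the other rows, and tries to predict the product of row $i$ with $w$. The fitting error $\beta$ serves as the unit of accuracy, so no scale of the noise has to be known. Set
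$$d=r+2,\quad \mu=\frac1{2rd},\quad \alpha=\frac\mu4,\quad \gamma=\frac\mu{12r},\quad q=\frac{4d}\gamma=96r^2d^2,\quad \eta=\frac1{4qd},$$
$$K=\frac{16\log(2n_1)}{\mu^2},\qquad T=\Big\lceil\frac{4(2K+\tau)}\eta\Big\rceil,\qquad k=dT=O(r^{10}\log n_1+r^6\tau).$$

Split the columns of $X$ into $T$ blocks of size $d$. If $S=\{i\}$, the test fails. Otherwise let $\pi$ be the uniform distribution on the signed rows $(l,\pm)$, $l\in S\setminus\{i\}$. The *weight* of row $l$ is $\pi_{(l,+)}+\pi_{(l,-)}$. Process the blocks in turn, writing $x_l\in\mathbb R^d$ for the current block of row $l$.

1. Draw $q$ rows independently according to their weights.
2. For each $c\in[d]$, minimize $\beta$ over $(\beta,w)$ subject to
$$w_c=1,\quad \|w\|_\infty\le1,\quad \mathbf 1\cdot w=0,\quad x_l\cdot w=0\ \ (l\in F),\quad |x_l\cdot w|\le\beta\ \ (l\text{ drawn}).$$
Break ties lexicographically in $w$ and discard infeasible programs.
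3. Call a row $l\ne i$ *large* for a solution if $|x_l\cdot w|>\beta$. Among the solutions whose large rows have total weight at most $\gamma$, keep one with least $\beta$. If there is none, go to the next block.
4. Let $\chi_{(l,\pm)}$ be $1$ if $l$ is large and $0$ otherwise. Let $v_{(l,\pm)}=\pm\,x_l\cdot w/\beta$, except that $v_{(l,\pm)}=0$ if $l$ is large or $\beta=0$. Put
$$D=x_i\cdot w-r\beta\,(\pi\cdot v).$$
5. If $|D|>\beta/(2d)$, record a *mistake*. In that case let $\zeta=\operatorname{sign}D$ and $g=\zeta v+3r\chi$, multiply $\pi$ coordinatewise by $e^{\alpha g}$, and normalize.

The pair $(i,F)$ passes if there are at most $K$ mistakes.

**Lemma 5.** *For i.i.d. noise, the prediction test always satisfies (T1), and it satisfies (T2) with probability at least $1-\epsilon$.*

*Proof of (T1).* Take $i$ from the first claim of Lemma 4. After padding with zero coefficients, $X_i-\sum_{t=1}^ry_tX_{l_t}\in\langle F\rangle$ with $|y_t|\le1$. The rows $l_t\ne i$ may repeat. Define the distribution
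$$\pi^*=\frac1r\sum_{t=1}^r\Big(\frac{1+y_t}2\,e_{(l_t,+)}+\frac{1-y_t}2\,e_{(l_t,-)}\Big).$$
We claim that at every mistake
$$\pi^*\cdot g\ \ge\ \zeta\,(\pi\cdot v)+\mu.\tag{4}$$

Suppose some $l_t$ is large. Then $\pi^*\cdot\chi\ge1/r$. Since $\|v\|_\infty\le1$, the left side of (4) is at least $2$ and the right side is at most $2$.

Suppose no $l_t$ is large. Since $w$ annihilates the rows $F$,
$$x_i\cdot w=\sum_ty_t\,x_{l_t}\cdot w=r\beta\,(\pi^*\cdot v).$$
Thus $D=r\beta\,(\pi^*-\pi)\cdot v$. A mistake forces $\beta>0$ and $\zeta(\pi^*-\pi)\cdot v>\mu$, which gives (4).

Next, $\|\alpha g\|_\infty\le1$ and $\pi\cdot\chi\le\gamma$. Use $e^z\le1+z+z^2$ for $|z|\le1$, together with $3r\gamma=\mu/4$ and $9r^2\gamma\le1$. This gives
$$\log(\pi\cdot e^{\alpha g})\le\alpha\big(\zeta\,(\pi\cdot v)+\mu/4\big)+2\alpha^2.$$
Each mistake therefore lowers the relative entropy $\mathrm{KL}(\pi^*\|\pi)$ by
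$$\alpha\,(\pi^*\cdot g)-\log(\pi\cdot e^{\alpha g})\ \ge\ \tfrac34\alpha\mu-2\alpha^2=\mu^2/16.$$
The relative entropy starts at most $\log(2n_1)$, changes only at mistakes, and is nonnegative. So there are at most $K$ mistakes.

*Proof of (T2).* Consider the intervals to which the noise law gives mass at least $1-\eta$. The law is atomless, so the infimum of their lengths is positive. Let $\omega$ be two thirds of this infimum. Then some interval $I$ of length $2\omega$ has mass at least $1-\eta$, while every interval of length at most $\omega$ has mass below $1-\eta$.

Fix a noisy row $i$, a clean set $F$ and a block. Condition on everything that happened in earlier blocks, which fixes $\pi$. Since $d=r+2$, some nonzero $w^*$ is orthogonal to $\mathbf 1$ and to all rows of $M$ on this block. Scale it so that $w^*_{c^*}=\|w^*\|_\infty=1$ for some $c^*$. Both $w^*$ and $c^*$ depend only on $M$. We prove two facts about program $c^*$.

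*Its value is at most $d\omega$ with probability at least $3/4$.* The draws are independent of the noise in this block. With probability at least $1-qd\eta=3/4$, all noise entries of the drawn rows in this block lie in $I$. Because $\mathbf 1\cdot w^*=0$, we may subtract the center of $I$ from these entries without changing $x_l\cdot w^*$. Hence $(d\omega,w^*)$ is feasible.

*Its large rows have weight at most $\gamma$ with probability at least $3/4$.* This is the standard sampling argument (Clarkson, 1995; Gärtner and Welzl, 2001). Fix the entries of the block and consider the program with $q+1$ draws. Each draw defines a convex set in the $d$-dimensional affine space of pairs $(\beta,w)$ with $w_{c^*}=1$. The points that satisfy the remaining constraints and lexicographically precede the optimum form one more convex set.

These sets have empty intersection, so by Helly's theorem some $d+1$ of them do. The last set must be among them, since all the others contain the optimum. Thus at most $d$ draws determine the optimum, and at most $d$ draws are large for the optimum of the other $q$. By symmetry, the expected weight of the large rows after $q$ draws is at most $d/(q+1)\le\gamma/4$. Markov's inequality proves the fact.

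With probability at least $1/2$, step 3 therefore keeps a solution with $\beta\le d\omega$. This solution and $v$ are independent of the noise of row $i$ in the block, and $w_c=1$ for some $c$. Condition on all the randomness of this block except coordinate $c$ of that noise. To avoid a mistake, this coordinate must fall in a fixed interval of length $\beta/d\le\omega$.

So each block yields a mistake with conditional probability at least $\eta/2$. By Lemma 2, the pair passes with probability at most $2^Ke^{-\eta T/4}\le\epsilon e^{-K}$. There are at most $(2n_1)^{r+1}\le e^K$ pairs $(i,F)$, and a union bound finishes the proof. ∎

**The $\ell_1$ test.** Light tails allow a narrower sieve. Call i.i.d. noise *$\kappa$-sub-Gaussian* if an entry, standardized to a variable $\xi$ of mean $0$ and variance $1$, satisfies $\mathbb E\,e^{t\xi}\le e^{\kappa^2t^2/2}$ for all $t$. Only $\kappa\ge1$ is given to the algorithm. The pair $(i,F)$ passes if (3) has a solution with $\|y\|_1\le\lambda$. Set
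$$L=\log(4n_1^2/\epsilon),\qquad k=\lceil32\kappa^4\lambda^2L\rceil.$$

**Lemma 6.** *For $\kappa$-sub-Gaussian noise, the $\ell_1$ test always satisfies (T1), and it satisfies (T2) with probability at least $1-\epsilon$.*

*Proof.* (T1) is the second claim of Lemma 4. For (T2), note that $\lambda^2\ge4r$, so $k\ge128\kappa^4rL$. Let $\Pi$ be the orthogonal projector onto $\{w:M_{:[k]}w=0,\ \mathbf 1\cdot w=0\}$, which has codimension at most $r+1$. Let $\xi_l\in\mathbb R^k$ be the standardized noise of row $l$. Fix a noisy $i$ and put $w=\Pi\xi_i$. We use three estimates.

- Integrating the tail bound $2e^{-t^2/(2\kappa^2)}$ gives $\mathbb E\,\xi^4\le16\kappa^4$. Hence $\mathbb E\,e^{-t\xi^2}\le e^{-t+8\kappa^4t^2}$ for $t>0$. Taking $t=1/(32\kappa^4)$ gives $\Pr(\|\xi_i\|_2^2<k/2)\le e^{-k/(128\kappa^4)}\le e^{-L}$.
- For an independent standard Gaussian vector $g$,
$$\mathbb E\,e^{\|(I-\Pi)\xi_i\|_2^2/(4\kappa^2)}=\mathbb E\,e^{g\cdot(I-\Pi)\xi_i/(\sqrt2\kappa)}\le\mathbb E\,e^{\|(I-\Pi)g\|_2^2/4}\le2^{(r+1)/2}\le e^r.$$
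So $\|(I-\Pi)\xi_i\|_2^2\le4\kappa^2(r+L)\le k/4$, except with probability $e^{-L}$.
- For noisy $l\ne i$, independence gives $|\xi_l\cdot w|\le\kappa\sqrt{2L}\,\|w\|_2$, except with probability $2e^{-L}$.

With probability at least $1-\epsilon$, these hold for all $i$ and $l$. Then $\|w\|_2^2\ge k/4$. If $i$ passed, we could multiply (3) by $w$. The clean rows, the matrix $M$ and the noise mean all drop out, leaving $\|w\|_2^2\le\lambda\kappa\sqrt{2L}\,\|w\|_2$. This gives $k\le8\kappa^2\lambda^2L$, a contradiction. ∎

**Theorem 1.** *Let the number of noisy rows be arbitrary. In each case below there is a sieve of width $k$ such that, if $n_2\ge k$, then with probability at least $1-4\epsilon$ Algorithm 1 succeeds using at most*
$$(r+1)n_1+r(n_2-r-1)+\Big\lceil\frac{2mn_2(r+\tau)}{ab}\Big\rceil+kn_1\min\Big\{1,\frac{13(r+\tau)}a\Big\}$$
*observations.*

*(i) For non-degenerate noise, $k=r+1$, and the sieve takes time $n_1^{r}\,\mathrm{poly}(n_1,r)$.*

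*(ii) For i.i.d. noise with any atomless law, $k=O(r^{10}\log n_1+r^6\tau)$, and the algorithm is efficient.*

*(iii) For $\kappa$-sub-Gaussian noise, $k=O\big(\kappa^4(r+r^2/a)\log(n_1/\epsilon)\big)$, and the algorithm is efficient.*

*Proof.* Assume the conclusion of Lemma 3. In case (i), the sieve returns the rows of $X$ that lie in the span of at most $r$ other rows. By (2), each clean row lies in the span of the other clean rows, so it is returned. By Lemma 1, no noisy row is returned. In cases (ii) and (iii), Lemmas 5 and 6 give $S_0=S\cap G$, except with probability $\epsilon$.

All pivots in step 3 are then clean. When that step ends, the vector $Z_{G:j_0}\in U$ vanishes on $S\cap G$, so it is zero by Lemma 3. Together with fact 2, this gives $\widehat G=G$.

While $Z_{G:}\ne0$, fact 1 shows that it has at least $a$ nonzero rows, each with at least $b$ nonzero entries. Each draw in step 5 then yields a pivot with probability at least $ab/(mn_2)$. Count draws made after $Z_{G:}=0$ as successes too. At most $r$ pivots are needed, so Lemma 2 gives $Z_{G:}=0$ at the end, except with probability $2^re^{-(r+\tau)}\le\epsilon$. The output is then correct.

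The observations are the $B$ entries of fact 3, the draws of step 5, and at most $k\bar n$ entries of $X$. ∎

Fix $\epsilon$ and $\kappa$, and suppose $ab\gg\min\{m,n_2\}$. The total is then $(1+o(1))B$ if $a\gg r$ in case (i), if $a\gg r^{10}\log n_1$ in case (ii), and if $a\gg r\log n_1$ in case (iii).

Our second algorithm is efficient for every rank and every non-degenerate noise. It covers the whole range $s+r\le n_2$ in which the method of Jafarov (2022) applies. It keeps a set $R$ of rows, initially empty, and reads them only in the first $k_R=\min\{|R|,n_2\}$ columns.

**Algorithm 2**

*Screen* repeatedly applies the first of these two rules that is available, and stops when neither is:

- If a row $i\in R\setminus A$ of $N_{R:[k_R]}$ lies in the span of its other rows, pivot at $(i,j_0)$.
- If some row lies outside $A\cup R$, add it to $R$.

The algorithm proceeds as follows.

1. Run Screen.
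2. Repeat $\lceil4n_1n_2(r+\tau)/(ab)\rceil$ times: draw $(i,j)$ uniformly from $[n_1]\times[n_2]$. If $i\in A$ and $Z_{ij}\ne0$, pivot at $(i,j)$, add $i$ to $R$, and run Screen.
3. Output $[n_1]\setminus A$ and $N_{A:C}N_{P:C}^{-1}N_{P:}$.

**Theorem 2.** *Suppose the noise is non-degenerate and $s+r\le n_2$. Algorithm 2 is efficient, succeeds with probability at least $1-\epsilon$, and uses at most*
$$B+\Big\lceil\frac{4n_1n_2(r+\tau)}{ab}\Big\rceil+(s+r)(s+2r)$$
*observations.*

*Proof.* Lemma 1 applies to $N_{R:[k_R]}$, because $k_R=|R|$ or $k_R\ge s+r$. With fact 2, this shows by induction that every pivot row is clean. Also $P\subseteq R$. Each step of Screen enlarges $P$ or $R$, so the algorithm is efficient.

A clean row that joins $R$ either raises the rank of $N_{R\cap G:}$, or joins as a pivot, or makes the first rule available at once. The last two cases are charged to distinct pivots, so $|R\cap G|\le r+|P|$. Hence $|R\setminus P|\le s+r$ and $k_R\le s+2r$. With fact 3, this gives the observation bound.

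Suppose Screen has stopped and $Z_{G:}\ne0$. We claim that $Z_{A:}$ has at least $a-1$ nonzero rows. Put $H=G\setminus A\subseteq R$. If $H$ is empty, the claim follows from fact 1. Otherwise the rows of $Z_{H:}$ are independent. Indeed, a relation among them would give a relation among the rows $H\cup P$ of $N$ that involves a row of $H$, and the first rule would be available. So $Z_{H:}x$ is a standard basis vector for some $x$. The vector $Z_{G:}x\in U$ has at least $a$ nonzero entries, which proves the claim.

Each draw therefore yields a pivot with probability at least $(a-1)b/(n_1n_2)\ge ab/(2n_1n_2)$ until $Z_{G:}=0$. By Lemma 2, this state is reached with probability at least $1-\epsilon$. In that state $A=G$ and the output is correct. ∎

Finally, we show that the term $B$ is necessary, even for Gaussian noise and unlimited computation.

**Theorem 3.** *Let $\epsilon<1/2$, $b\le n_2-r+1$ and $m=n_1-s\ge a+r$. Consider instances with parameters $r,a,b$ and i.i.d. Gaussian noise of arbitrary variance. Suppose an algorithm succeeds with probability at least $1-\epsilon$ on each of them. Suppose also that on each one with exactly $s$ noisy rows, it succeeds within $Q$ observations with probability at least $1-\epsilon$. Then*
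$$Q\ \ge\ (1-2\epsilon)\Big[(r+1)s+\max\{(r+1)m,\ r(m+n_2-r)\}\Big]\ \ge\ (1-2\epsilon)\,\frac{r+1}{r+2}\,B.$$

*Proof.* Fix $\Omega$ of size $s$. Let $M=YW$, where $Y\in\mathbb R^{n_1\times r}$ and $W\in\mathbb R^{r\times n_2}$ have independent standard Gaussian entries. Let the noise have mean $0$ and variance $\sigma^2$. Almost surely, every set of at least $m-1$ clean rows gives $\psi(U)\ge m-r\ge a$ and $\psi(V)=n_2-r+1\ge b$. Let $\mathcal S$ be the event of success within $Q$ observations.

*Every row needs $r+1$ observations.* Fix $i$ and compare the noisy sets $\Omega$ and $\Omega'=\Omega\triangle\{i\}$. Condition on the algorithm's coins, on $W$, and on the other rows of $N$. These have the same law in both cases. For $|J|\le r$, the event that the algorithm reads exactly the positions $J$ of row $i$ and outputs $\Omega$ depends only on $N_{i:J}$.

This vector is centered Gaussian, with covariance $W_{:J}^\top W_{:J}$ in one case and $W_{:J}^\top W_{:J}+\sigma^2I$ in the other. The first matrix is invertible, so the total variation distance tends to zero as $\sigma\to0$. Under $\Omega'$, the output $\Omega$ has probability at most $\epsilon$. Sum over $J$ and average over the conditioning, using dominated convergence. Under $\Omega$ we obtain
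$$\Pr(\mathcal S\text{ holds and at least }r+1\text{ entries of row }i\text{ are read})\ge1-2\epsilon-o(1).\tag{5}$$

*The clean rows need $f=r(m+n_2-r)$ observations.* Fix the coins and the values of the noisy rows. The $m\times n_2$ matrices of rank $r$ form an analytic manifold of dimension $f$. Let $E$ be a set of fewer than $f$ clean positions. Outside a null set, restriction to $E$ has locally constant rank below $f$. There it is, in local coordinates, a projection with fibers of positive dimension.

The matrices that are recovered after reading exactly the clean positions $E$ meet each fiber at most once. By Fubini's theorem they form a null set. The pair $(M_{G:},N_{\Omega:})$ has a joint density with respect to volume on the manifold times Lebesgue measure. So, almost surely, a successful run reads at least $f$ clean entries.

Now $Q$ is at least the expectation of $\mathbf 1_{\mathcal S}$ times the number of observations. Apply (5) to the noisy rows and the better of the two bounds to the clean rows, and let $\sigma\to0$. This proves the first inequality.

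For the second, write $B_0$ for the bracket. Then $B=f+(m-r)+(r+1)s\le B_0+m$ and $m\le B_0/(r+1)$. ∎

Theorem 3 also determines the cost of the noise when the search term is large. Let $Q_0$ be the optimal number of observations for noiseless $m\times n_2$ completion with the same $r,a,b,\epsilon$. Let $Q^*$ be the least possible $Q$ in Theorem 3. The sieve of Theorem 1(i), run on all rows, finds $\Omega$ almost surely, and any noiseless algorithm can follow it. Conversely, noisy rows can be appended to any noiseless instance. Under the conditions of Theorem 3, therefore,
$$\max\{Q_0,\ (1-2\epsilon)(r+1)n_1\}\ \le\ Q^*\ \le\ Q_0+(r+1)n_1.$$
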